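\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Principal Component Projection with Nested Low-Degree Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farnham, Shen and Suter accelerate principal component projection by widening the spectral gap with one admissible polynomial of low degree. We ask how large a gap can be opened by nesting $k$ polynomials of degree at most $n$. For $n=2$, $n=3$ and all sufficiently large $n$, we determine the answer up to a factor that depends only on $n$. The gap grows like $\rho_n^k$, where $\rho_n$ is the slope of a single folding polynomial at its fixed point. For quadratics, $\rho_2=1.678\ldots$ is the real root of $\rho^3+4\rho^2=16$, and the standard scale-and-fold recursion misses this rate at almost every threshold. In the odd degrees covered, nothing is gained by leaving the class of odd polynomials. In the even degrees, the optimal rate is attained by keeping the threshold off center and exchanging the two sides of the spectrum at every step.
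\end{abstract}

\section{Introduction}

Given a matrix $A$ with $\|A\|\le1$ and a threshold $\lambda$, principal component projection (PCP) projects onto the eigenvectors of $A^\top A$ whose eigenvalues exceed $\lambda$. The algorithms of \cite{AL,FMMS} do this by applying a polynomial approximation of the sign function on top of ridge regression. Farnham, Shen and Suter \cite{FSS} showed that ridge regression can often be traded for a polynomial $p$ of degree $1$ or $2$. Such an \emph{admissible} polynomial sends the eigenvalues below $(1-\gamma)\lambda$ into $[-1,-\alpha]$ and those above $(1+\gamma)\lambda$ into $[\alpha,1]$. The remaining work is roughly proportional to $1/\alpha$, and they found the largest gap $\alpha$ in both degrees.

The matrix $p(A^\top A)$ poses a new PCP problem, so the step can be repeated. When the projector is formed as a matrix, each repetition costs a bounded number of matrix products. Repeating the \emph{optimal} step, however, leads nowhere. For $1/(3+2\sqrt2-\gamma)\le\lambda<1/2$, the optimal quadratic maps $[0,1]$ onto $[-1,1]$. It therefore moves the threshold to the center of the spectrum, where no quadratic improves on a linear polynomial \cite[Section 4]{FSS}. Our goal is to find the largest gap $\alpha_{n,k}(\lambda,\gamma)$ when $k$ stages of degree at most $n$ are chosen together.

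Nested polynomials are well established for step functions. Niklasson \cite{N} nests quadratics, Rubensson \cite{R} accelerates this recursion by scaling and folding, and Suryanarayana \cite{S} uses equioscillating odd polynomials. Joint optimality has been proved when the spectrum is symmetric and every stage is odd, in which case the greedy choice is optimal \cite{APMG,DS,LLNK}. Closest to our question is the work of Rubensson, Jarlebring and Lorentzon \cite{RJL}. They use asymmetric equioscillating polynomials of degree eight and observe that moving the threshold off center helps. They regard joint optimization as intractable and select each stage greedily. We know of no earlier optimality theorem for nested polynomials with unrestricted stages.

The contributions of this paper are the following.
\begin{itemize}
\item For every $n\ge2$ we define a folding polynomial $P_n$ with slope $-\rho_n$ at a fixed point, and we use it to open the gap at the rate $\rho_n$ per stage.
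\item For $n=2$, $n=3$ and all sufficiently large $n$, we prove that no nesting does better. Uniformly in $k$ and in $\lambda,\gamma\in(0,1/2]$,
\begin{equation}\label{eq:main}
\alpha_{n,k}(\lambda,\gamma)\asymp B_{n,k}:=\min\{1,\ \gamma\lambda n^{2k},\ \gamma\lambda^{\vartheta}\rho_n^k\},
\qquad \vartheta=\frac{\log\rho_n}{2\log n}.
\end{equation}
\item We prove that, in the limit of small gaps, quadratic scale-and-fold recursions have a rate strictly below $\rho_2$ for almost every $\lambda$, whatever rule selects the folds.
\end{itemize}
The upper bound in \eqref{eq:main} remains open for finitely many degrees, and we do not compute how large $n$ must be.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:fold} constructs $P_n$ and reduces \eqref{eq:main} to finding a potential function. Sections~\ref{sec:small} and~\ref{sec:large} find such a function in small and in large degree. Section~\ref{sec:greedy} compares the result with existing recursions, and Section~\ref{sec:end} concludes.

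\section{Preliminaries}\label{sec:pre}

All polynomials are real, $n\ge2$, and $\lambda,\gamma\in(0,1/2]$. Larger thresholds are handled by the reflection in \cite[Proposition 1]{FSS}. The constants in $C$, $O(\cdot)$ and $\asymp$ depend only on $n$, except in Section~\ref{sec:large}, where they are absolute.

\subsection{The nested admissible gap}

Following \cite{FSS}, we call $p$ \emph{$(\lambda,\gamma)$-admissible} if $p(\lambda)=0$ and
\[
-1\le p\le p((1-\gamma)\lambda)<0\ \text{ on }[0,(1-\gamma)\lambda],\qquad
0<p((1+\gamma)\lambda)\le p\le1\ \text{ on }[(1+\gamma)\lambda,1].
\]
Its \emph{gap} is $\min_\pm|p((1\pm\gamma)\lambda)|$. Let $\alpha_{n,k}(\lambda,\gamma)$ be the supremum of the gaps of admissible polynomials $p_k\circ\dots\circ p_1$ with $\deg p_i\le n$. No other condition is placed on the stages.

\subsection{The limit of small gaps}

For a small gap, only the slope at the threshold matters. We normalize this slope to $1$ and record how the two sides of the spectrum shrink.

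\begin{definition}
For positive $a,b,a',b'$, we write $(a,b)\to(a',b')$ if some polynomial $p$ of degree at most $n$ satisfies
\[
p(0)=0,\quad p'(0)=1,\quad p([-a,0])\subset[-a',0],\quad p([0,b])\subset[0,b'].
\]
\end{definition}

An arrow survives a common scaling, a reflection (swapping the entries of both pairs), a decrease of $a,b$, and an increase of $a',b'$. Markov's inequality gives
\begin{equation}\label{eq:markov}
a\le n^2a',\qquad b\le n^2b'.
\end{equation}
With $\mathcal T_n$ the Chebyshev polynomial, equality in the second bound holds only for
\begin{equation}\label{eq:cheb}
p(x)=\frac{b}{2n^2}\bigl(1-\mathcal T_n(1-2x/b)\bigr).
\end{equation}

To an arrow we attach $s=\log(b/a)$, $\sigma=\log(b'/a')$, $z=4\arctan e^{s/2}$, and its \emph{trigonometric form}
\[
f(\theta)=\frac1{\sqrt{a'b'}}\,p\Bigl(\frac{a+b}2\bigl(\cos(\theta-\tfrac z2)-\cos\tfrac z2\bigr)\Bigr).
\]
This is a trigonometric polynomial of degree at most $n$, with $f(0)=0$ and $f(z-\theta)=f(\theta)$. It satisfies $0\le f\le e^{\sigma/2}$ on the \emph{positive arc} $[0,z]$ and $-e^{-\sigma/2}\le f\le0$ on the \emph{negative arc} $[z-2\pi,0]$. The Bernstein--Szeg\H{o} inequality $g'^2+n^2g^2\le n^2\|g\|_\infty^2$, applied to $g=f-\sinh(\sigma/2)$, gives
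\begin{equation}\label{eq:bern}
f'(0)=\sqrt{ab/(a'b')}\le n.
\end{equation}

\section{Folding Polynomials for PCP}\label{sec:fold}

We begin with polynomials that fold both sides of the spectrum completely and as evenly as possible. They are zero-gap versions of the equioscillating polynomials in \cite{R,RJL,S}.

Davis \cite{D} proved that any $n-1$ alternating maximum and minimum values are the consecutive critical values of a polynomial of degree $n$, which is unique up to an increasing affine substitution. Put $N_-=\lfloor\frac{n+1}2\rfloor$ and $N_+=\lceil\frac{n+1}2\rceil$. For each real $\sigma$ there is thus a unique $p_\sigma$ of degree $n$ such that:
\begin{itemize}
\item $p_\sigma(0)=0$ and $p_\sigma'(0)=1$;
\item $p_\sigma$ has $N_\pm-1$ critical points of sign $\pm$, with values $\pm e^{\pm\sigma/2},0,\pm e^{\pm\sigma/2},\dots$ when read outward from $0$.
\end{itemize}
It depends smoothly on $\sigma$ by the inverse function theorem, because a variation with a double zero at $0$ and zeros at all $n-1$ critical points vanishes identically.

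Let $(a_\sigma,b_\sigma)$ be the largest pair that $p_\sigma$ sends to $(e^{-\sigma/2},e^{\sigma/2})$, and let $f_\sigma$ be the trigonometric form of this arrow. Set
\[
\zeta(\sigma)=\log(b_\sigma/a_\sigma),\qquad z(\sigma)=4\arctan e^{\zeta(\sigma)/2},\qquad E(\sigma)=\log f_\sigma'(0).
\]
On its two arcs, $F=f_\sigma$ has sets $\mathcal P_\pm$ of $N_\pm$ \emph{peaks} of height $e^{\pm\sigma/2}$. Consecutive peaks on an arc are separated by a double zero. This accounts for all $2n$ zeros of $F$ and all $2n$ zeros of $F'$.

Every trigonometric polynomial $g$ of degree at most $n$ with $g(0)=0$ satisfies an interpolation formula of M.~Riesz's type:
\begin{equation}\label{eq:interp}
\frac{g(\theta)}{F'(\theta)}=\sum_{F'(c)=0}\frac{g(c)}{2F''(c)}\Bigl(\cot\frac{\theta-c}2+\cot\frac c2\Bigr),
\qquad
\frac{g'(0)}{F'(0)}=-\sum_{F'(c)=0}\frac{g(c)}{4F''(c)\sin^2\frac c2}.
\end{equation}
Indeed, the two sides of the first identity differ by a bounded entire function that vanishes at $0$. For a peak $c$, put
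\[
r_c=-\frac{F(c)}{F''(c)}>0,\qquad w_c=\frac{r_c}{4\sin^2\frac c2},\qquad W_\pm=\sum_{c\in\mathcal P_\pm}w_c .
\]
Taking $g=F$ gives $W_++W_-=1$. The next lemma is a form of Loewner's variational equation.

\begin{lemma}\label{lem:var}
We have $E'=W_+-\frac12$ and
\begin{equation}\label{eq:var}
z'=\sum_{c\in\mathcal P_+}\frac{r_c\sin\frac z2}{2\sin\frac c2\sin\frac{z-c}2},
\qquad
E''=\sum_{c\in\mathcal P_+,\,c'\in\mathcal P_-}2w_cw_{c'}\frac{\sin\frac c2\sin\frac{c'}2\cos\frac{c-c'}2}{\sin^2\frac{c-c'}2}.
\end{equation}
As $\sigma$ varies, the distance between any two zeros or critical points of $F$ has logarithmic derivative at most $1$ in modulus. At a critical point $c$ on the arc of sign $\pm$, the number $e^{\mp\sigma/2}|F''(c)|$ has logarithmic derivative at most $2$ in modulus.
\end{lemma}

\begin{proof}
Let $v_\pm(\theta)=\sum_{c\in\mathcal P_\pm}\frac{r_c}2(\cot\frac{\theta-c}2+\cot\frac c2)$. We know $\partial_\sigma F$ at the critical points, so \eqref{eq:interp} gives
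\[
(\partial_\sigma+v_+\partial_\theta)(e^{\sigma/2}F)=0,\qquad(\partial_\sigma-v_-\partial_\theta)(e^{-\sigma/2}F)=0.
\]
Thus $F$, divided by its height, is transported with velocity $v_+$ on the negative arc and $-v_-$ on the positive arc. The function $-v_+'=\sum_{\mathcal P_+}r_c/(4\sin^2\frac{\theta-c}2)$ is convex on the negative arc, and by symmetry it equals $W_+$ at both ends. Hence $|v_+'|\le1$ there. Likewise $|v_-'|\le1$ on the positive arc. This proves the last two assertions.

Differentiating the first equation at $\theta=0$ gives $E'$, and $z'=v_+(z)$ is the first sum in \eqref{eq:var}. Finally, $\partial_\sigma\log w_c=-2v_-'(c)+v_-(c)\cot\frac c2$ for $c\in\mathcal P_+$. The identity $\sin\frac{c'}2+\cos\frac c2\sin\frac{c-c'}2=\sin\frac c2\cos\frac{c-c'}2$ now gives the formula for $E''=\partial_\sigma W_+$.
\end{proof}

In particular, $\zeta$ is increasing, so there is a unique $s_*$ with $\zeta(-s_*)=s_*$.

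\begin{definition}
Put $\rho_n=e^{E(-s_*)}$ and $(a_*,b_*)=(e^{-s_*/2},e^{s_*/2})$. The \emph{folding polynomial} of degree $n$ is $P_n(x)=-p_{-s_*}(\rho_nx)$.
\end{definition}

By construction,
\begin{equation}\label{eq:cycle}
\rho_n\cdot(a_*,b_*)\to(b_*,a_*).
\end{equation}
Equivalently, $P_n$ exchanges $[-a_*,0]$ and $[0,b_*]$, and $P_n'(0)=-\rho_n$. For odd $n$, uniqueness shows that $p_0$ is odd, so $s_*=0$ and $P_n$ is odd.

The critical values of $P_n$ lie in the invariant set $\{-a_*,0,b_*\}$. Every cycle of a postcritically finite map is repelling or superattracting \cite[Corollary 14.5]{M}. Together with \eqref{eq:bern}, this gives $1<\rho_n\le n$, and so $0<\vartheta\le1/2$.

\begin{proposition}\label{prop:low}
For every $n\ge2$, we have $\alpha_{n,k}(\lambda,\gamma)\ge B_{n,k}/C$.
\end{proposition}

\begin{proof}
Start from $(a_0,b_0)=(\lambda,1)$ and apply \eqref{eq:cheb} as long as $a_t\le b_t$. Then $b_{t+1}=b_t/n^2$ and $a_t\le a_{t+1}\le a_t(1+Ca_t/b_t)$. The ratios $a_t/b_t$ grow geometrically, so $a_t\asymp\lambda$ throughout this phase, and $b_t\asymp\lambda$ at its end. Enlarge the last pair by a bounded factor to a multiple of $(a_*,b_*)$. Then use \eqref{eq:cycle} and its reflection alternately. The resulting chain has
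\[
m_t:=\max(a_t,b_t)\asymp\max\{n^{-2t},\ \lambda^{1-\vartheta}\rho_n^{-t}\}.
\]

Let $p_t$ realize the arrow that leaves $(a_t,b_t)$. Markov's inequality gives $|p_t''|\le C_1/m_t$ on $[-a_t,b_t]$. Put $g=\gamma\lambda$, $K=4C_1n^2$, and
\begin{equation}\label{eq:stages}
q_t(x)=(1-\epsilon_t)p_t(x)+\epsilon_t\,x/n^2,\qquad \epsilon_t=Kg/m_t.
\end{equation}
Apply $q_0,q_1,\dots$ to $x-\lambda$, and stop at the first $T$ with $T=k$ or $m_T<K'g$. Here $K'$ is a large constant, so that $\sum_{t<T}\epsilon_t=O(1/K')$ is small.

By \eqref{eq:markov}, $q_t$ satisfies the same inclusions as $p_t$. Within $[-a_t,b_t]$, it increases where $|x|\le m_t/C_1$ and has modulus at least $4g$ elsewhere. Also $q_t(x)=x(1+O(\epsilon_t))$ for $|x|\le2g$. By induction, the images of $\pm g$ have modulus in $[g/2,2g]$, and they remain the points nearest to $0$ in the images of the two spectral intervals.

After division by $m_T$ and padding with identity maps, the composition is admissible with gap at least $g/(2m_T)\ge B_{n,k}/C$.
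\end{proof}

For the converse we use a one-step inequality that telescopes, as Boppana \cite{B} did for amplification by Boolean formulas.

\begin{definition}
A \emph{potential in degree $n$} is a function $\Phi(a,b)\ge\min(a,b)$, homogeneous of degree $1$, such that $\Phi(1,1)=1$ and $\Phi(a,b)\le\rho_n\Phi(a',b')$ whenever $(a,b)\to(a',b')$.
\end{definition}

\begin{proposition}\label{prop:up}
If a potential exists in degree $n$, then $\alpha_{n,k}(\lambda,\gamma)\le CB_{n,k}$.
\end{proposition}

\begin{proof}
Let $p_k\circ\dots\circ p_1$ be admissible with gap $\alpha\le1$. After $t$ stages, the two spectral intervals have disjoint images. By affine changes of variable, make these $[-u_t,0]$ and $[1,1+v_t]$. Then
\[
u_0\ge\frac1{8\gamma},\qquad v_0\ge\frac1{8\gamma\lambda},\qquad \max(u_k,v_k)+1\le\frac1\alpha.
\]

We first replace each stage by one that maps $[0,1]$ increasingly onto itself. Among the polynomials $p$ of degree at most $n$ with
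\[
p([-u_{t-1},0])\subset[-\tau u_t,0],\qquad p([1,1+v_{t-1}])\subset[1,1+\tau v_t],
\]
choose one with the least $\tau\in(0,1]$. It touches the upper and lower bounds alternately at $n+2$ points, since otherwise a perturbation of degree at most $n$ would move it off all of them. Between consecutive contact points, the mean value theorem gives values of $p'$ with alternating signs. The only possible exception is an interval from an upper contact $x\le0$ to a lower contact $y\ge1$. Since $p'$ has at most $n-1$ zeros, this exception occurs and $p'\ge0$ on $[x,y]$. Hence $x=0$ and $y=1$, as required.

The new composition has derivative $1$ at some point of $(0,1)$. Center the stages along the orbit of this point and rescale them to slope $1$. We obtain a chain of $k$ arrows from $(a_0,b_0)=\frac{\alpha}{8\gamma}(1,1/\lambda)$ to $(1,1)$. By \eqref{eq:markov}, $\alpha\le8\gamma\lambda n^{2k}$. It remains to prove $U(a_0,b_0)\le C\rho_n^k$, where $U(a,b)=a^{1-\vartheta}b^\vartheta$.

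We claim that, for some $\epsilon\in(0,1)$, every arrow with $a\le\epsilon b$ satisfies $U(a,b)\le\rho_nU(a',b')$. Otherwise there are arrows with $b=1$, $a\to0$ and
\[
(a'/a)^{1-\vartheta}(n^2b')^\vartheta<1.
\]
By \eqref{eq:markov}, $b'$ is bounded, so a subsequence of the polynomials converges. Along it, $\liminf a'/a\ge1$, and therefore $n^2b'\to1$. The limit is then \eqref{eq:cheb}, which has $p''(0)<0$. So eventually $a'\ge a$. Since $n^2b'\ge1$, this is a contradiction.

Let $t$ be the first index with $a_t>\epsilon b_t$. The potential gives $\epsilon b_t\le\min(a_t,b_t)\le\rho_n^{k-t}$. If $t=0$, we are done because $U(a_0,b_0)\le b_0$. Otherwise
\[
U(a_0,b_0)\le\rho_n^{t-1}U(a_{t-1},b_{t-1})\le\rho_n^{t-1}b_{t-1}\le\rho_n^{t-1}n^2b_t\le C\rho_n^k.\qedhere
\]
\end{proof}

\section{Optimal Nesting in Degrees 2 and 3}\label{sec:small}

In these degrees a potential can be found among the functions
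\[
\Phi_\mu(a,b)=(ab)^\mu\Bigl(\frac{a+b}2\Bigr)^{1-2\mu},\qquad \tfrac12\le\mu\le1.
\]
They lie between the harmonic and geometric means. The derivatives of $\log\Phi_\mu$ with respect to $\log a$ and $\log b$ lie in $[0,\mu]$.

\subsection{The case of degree 2}

The polynomial $x(1-x/b)$ gives the \emph{complete fold}
\begin{equation}\label{eq:fold}
(a,b)\to\bigl(a(1+r),\,b/4\bigr),\qquad r=a/b.
\end{equation}
It has the form \eqref{eq:cycle} when $r$ is the root $r_*=0.4196\ldots$ of $4r^2(1+r)=1$. Thus $\rho_2=4r_*=1.678\ldots$, and $\rho_2^3+4\rho_2^2=16$.

\begin{theorem}\label{thm:two}
With $\mu=(3+2r_*)/(5+2r_*)$, the function $\Phi_\mu$ is a potential in degree $2$.
\end{theorem}

\begin{proof}
Let $p=x-tx^2$ realize an arrow. By reflection, assume $t\ge0$. Then $tb\le1$ and $a'\ge a(1+ta)$. If $tb\le1/2$, then $b'\ge b/2$, and $\Phi_\mu$ drops by at most the factor $2^\mu<2^{2/3}<\rho_2$.

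If $tb>1/2$, then $b'\ge1/(4t)$, and by monotonicity it suffices to treat \eqref{eq:fold}. Since $a(1+r)+b/4=b(1+2r)^2/4$, this fold multiplies $\Phi_\mu$ by
\begin{equation}\label{eq:R}
R(r)=4^{\mu-1}(1+r)^{3\mu-1}(1+2r)^{2-4\mu},\qquad\text{where}\quad
\frac{R'(r)}{R(r)}=\frac{(2-2\mu)(r-r_*)}{(1+r)(1+2r)}.
\end{equation}
So $R(r)\ge R(r_*)$. By \eqref{eq:cycle} and the symmetry of $\Phi_\mu$, $R(r_*)=1/\rho_2$.
\end{proof}

\subsection{The case of degree 3}

Here $P_3(x)=-\rho_3\,x(1-x^2)$ with $\rho_3=3\sqrt3/2$. Note that $\rho_3^3>17.5$.

\begin{theorem}\label{thm:three}
The function $\Phi_{2/3}$ is a potential in degree $3$.
\end{theorem}

\begin{proof}
Let $p=x-tx^2+ux^3$ realize an arrow. By reflection, assume $t\ge0$. With $X=a/a'$, $Y=b/b'$ and $r=a/b$, we must show $Q\le\rho_3^3$, where
\[
Q=\frac{\Phi_{2/3}(a,b)^3}{\Phi_{2/3}(a',b')^3}=\frac{XY(rY+X)}{1+r}\le XY\max(X,Y).
\]

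(i) Let $u\ge0$. Then $X\le1/(1+ta)$, so $Q\le16$ if $Y\le4$. If $Y>4$, then $b'\ge p(b/2)$ forces $tb>1$, and so $b'\ge p(1/(2t))\ge1/(4t)$. Hence $q:=rY/4\le ta$. Using $Y\le9$, we obtain
\[
Q\le\frac{Y}{1+4q/Y}\Bigl(\frac{1+2q}{1+q}\Bigr)^2\le\frac9{1+4q/9}\cdot\frac{6+3q}4\le\frac{243}{16}.
\]
The middle step uses $(6+3q)(1+q)^2-4(1+2q)^2=(q-1)^2(3q+2)$.

In the remaining cases $u<0$. Then $p=x(1+x/a_1)(1-x/b_1)$ with $a_1\ge b_1$, $a\le a_1$ and $b\le b_1$. Its critical points $-c_-$ and $c_+$ satisfy $c_-\ge c_+>0$.

(ii) Let $a\ge c_-$ and $b\ge c_+$. We may take $(a,b)=(a_1,b_1)$ and let $-a',b'$ be the critical values. Then
\[
a'b'=\frac{(a+b)^2}{27},\qquad a'+b'=\frac{4(a^2+ab+b^2)^{3/2}}{27ab}.
\]
So $Q=108\,w(1-w)^{3/2}$ with $w=ab/(a+b)^2\le1/4$. This increases with $w$ and equals $\rho_3^3$ at $w=1/4$.

(iii) Let $a<c_-$ or $b<c_+$. Evaluating $p$ at $-\min(a,a_1/2)$ and at $\min(b,b_1/2)$ gives
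\[
X\le\frac83,\qquad Y\le\frac{8a_1}{2a_1+b_1}\le4.
\]
If $b<c_+$, the concavity of $p'$ gives $Y\le2$, so $Q\le128/9$.

If $a<c_-$, then $p'(x)\ge1-x^2/c_-^2$ on $[-a,0]$, so $X\le3/2$. When $a_1\le\frac83b_1$, this gives $Q\le\frac32(\frac{64}{19})^2<17.1$. When $a_1>\frac83b_1$, we have $p'(b_1-a_1)=1-(a_1-b_1)^2/(a_1b_1)<0$, and hence $a<a_1-b_1$. Then $|p(-a)|\ge a$, so $X\le1$ and $Q\le16$.
\end{proof}

\section{Optimal Nesting in Large Degree}\label{sec:large}

For large $n$, the polynomials $p_\sigma$ are not explicit. We show that the gain a stage can make from an asymmetric input is smaller than the loss the preceding stage incurs in producing it. Throughout this section $n$ is large, constants are absolute, and $o(1)$ refers to $n\to\infty$.

\subsection{The case of equal heights}

In this subsection $F=f_0$ and $z=z(0)$. We use a conformal map onto a comb, a standard tool in such extremal problems \cite{EY}.

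All zeros of $F$ are real, so $\operatorname{Im}(F'/F)<0$ in the upper half-plane $\mathbb H$. Hence $\log F$ is univalent there, and $|F|$ increases along vertical lines. Following the boundary values shows that $\log F$ maps $\mathbb H$ onto the plane slit along the half-lines $\{\operatorname{Re}w\le0,\ \operatorname{Im}w=\pi j\}$, where
\[
j\in\{0,-2,\dots,2-2N_+\}\cup\{1,3,\dots,2N_--1\}\pmod{2n}.
\]

\begin{lemma}\label{lem:sturm}
On the real line, $F'^2\ge n^2|F|(1-|F|)$. Moreover, $n^2/2\le|F''(c)|\le n^2$ at every critical point $c$, and the distance from a peak to an adjacent zero lies in $[\pi/(2n),\pi/n]$.
\end{lemma}

\begin{proof}
Let $G$ be the Green function of $\mathbb C\setminus[0,1]$, given by $\cosh G(y)=|y|+|y-1|$. Define
\[
V(w)=\begin{cases}G(e^w),&\frac32-2N_+\le\operatorname{Im}w/\pi\le\frac12,\\[2pt] G(-e^w),&\frac12\le\operatorname{Im}w/\pi\le2N_--\frac12,\end{cases}
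\]
and extend it periodically. This function vanishes exactly on the slits. Off the slits it is harmonic, except on the dividing lines, near which it equals $\min\{G(e^w),G(-e^w)\}$. Hence $V(\log F(\theta))-n\operatorname{Im}\theta$ is bounded and superharmonic in $\mathbb H$, and it vanishes on $\mathbb R$. It follows that
\begin{equation}\label{eq:V}
V(\log F(\theta))\ge n\operatorname{Im}\theta.
\end{equation}
Taking normal derivatives on $\mathbb R$ gives the first assertion. That assertion implies the lower bound on $|F''(c)|$ and the upper bound on the distance. The other two bounds follow from the Bernstein--Szeg\H{o} inequality.
\end{proof}

Write $|F|=\sin^2(\phi/2)$, with $\phi$ continuous and increasing and $\phi(0)=0$. By Lemma~\ref{lem:sturm}, $\phi(\theta)-n\theta$ is nondecreasing. By symmetry, it grows by the same amount $\delta_\pm\ge0$ on both halves of the arc of sign $\pm$. Counting peaks gives
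\begin{equation}\label{eq:excess}
\delta_++\delta_-=\pi,\qquad nz=2\pi N_+-2\delta_+.
\end{equation}
In particular, $z=\pi+O(1/n)$.

\begin{lemma}\label{lem:balance}
$E'(0)=O(n^{-2})$.
\end{lemma}

\begin{proof}
We must show that $W_+-W_-=O(n^{-2})$. For odd $n$, this difference is zero.

For even $n$, add to the comb the slits with $j\equiv1-n$. The new comb is symmetric under $j\mapsto1-j$. Modulo $2\pi$, the preimage of the added slits is a curve $\Lambda$ that starts at the last double zero of the positive arc. On $\Lambda$ we have $-1\le F\le0$. So $\Lambda$ cannot cross the vertical line above a peak, and by \eqref{eq:V} its height is $O(1/n)$. Thus $\Lambda$ lies within $O(1/n)$ of $\pi$.

Let $\omega$ map $\mathbb H\setminus(\Lambda+2\pi\mathbb Z)$ conformally onto $\mathbb H$, with $\omega(0)=0$ and $\omega(\theta+2\pi)=\omega(\theta)+2\pi$. By the symmetry of the new comb, $|F\circ\omega^{-1}|$ is even on $\mathbb R$. Therefore, for each $i\le n/2$, the number
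\[
\widehat w_c=\frac{r_c\,\omega'(c)^2}{4\sin^2(\omega(c)/2)}
\]
is the same for the $i$th peak to the right of $0$ and the $i$th peak to the left of $0$.

By reflection, $g(e^{i\theta})=e^{i\omega(\theta)}$ extends to a univalent function on $|y+1|>\epsilon=C/n$ that fixes $\infty$. With $y=e^{ic}$,
\[
\frac{\widehat w_c}{w_c}=\Bigl|\frac{g'(y)(y-1)}{g(y)-g(1)}\Bigr|^2 .
\]
By the area theorem, $g$ is an affine image of $y+\sum_{m\ge1}\beta_m\epsilon^{m+1}(y+1)^{-m}$ with $|\beta_m|\le1$. So the ratio is $1+O(\epsilon^2|y+1|^{-2})$ when $|y+1|\ge4\epsilon$. For these peaks, $|\widehat w_c-w_c|\le Cn^{-4}/\sin^2c$, and the errors sum to $O(n^{-2})$.

Only $O(1)$ peaks are unpaired or belong to a pair not covered by this estimate. They lie within $O(1/n)$ of $\pm\pi$, so each has weight $O(n^{-2})$.
\end{proof}

We also need some explicit constants.

\begin{lemma}\label{lem:const}
\begin{enumerate}
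\item[(i)] The two peaks next to $0$ have $w_c\ge5/12-o(1)$ and $\pi/2\le n|c|\le2.2$.
\item[(ii)] On either arc, the $l$th double zero from an endpoint is at distance at least $4l/n$ from it.
\item[(iii)] There is no double zero in $[\pi-0.9/n,\,z]$. For even $n$, $1.88\le n(z-\pi)\le4.4$.
\end{enumerate}
\end{lemma}

\begin{proof}
If the $i$th peak of an arc lies in the half nearer to $0$, then $n|c|\ge(2i-1)\pi-\delta_\pm\ge(2i-2)\pi$. Also $w_c\le2/(nc)^2+O(n^{-2})$. So the peaks of an arc other than the first have total weight at most
\[
\sum_{i\ge2}\frac2{(2i-2)^2\pi^2}+O(1/n)=\frac1{12}+O(1/n).
\]
Since $W_\pm=\frac12+o(1)$ and $\sqrt{24/5}<2.2$, this proves (i).

It follows that $\delta_\pm\ge\pi-2.2$, and then $\delta_\pm\le2.2$. Thus $n$ times the distance in (ii) is at least $2\pi-2.2$ for $l=1$, and at least $2\pi l-4.4$ in general. This proves (ii), and also (iii) for odd $n$, where $z=\pi$.

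For even $n$, \eqref{eq:excess} gives $n(z-\pi)=2\pi-2\delta_+$. The last double zero of the positive arc is at most $z-(2\pi-\delta_+)/n=\pi-\delta_+/n$.
\end{proof}

\subsection{The case of comparable heights}

The loss from an asymmetric output is measured by the concavity of $E$.

\begin{lemma}\label{lem:concave}
Uniformly for $|\sigma|\le40$,
\[
\zeta'\asymp\frac{\log n}n,\qquad \zeta''=O\Bigl(\frac{\log n}n\Bigr),\qquad |E''|+|E'''|\le C,\qquad E''\le o(1).
\]
There is an absolute constant $\sigma_0\in(0,1)$ such that $E''\le-0.08$ for $|\sigma|\le\sigma_0$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:var} and~\ref{lem:sturm}, $r_c\asymp n^{-2}$, and adjacent peaks and zeros are at distance $\asymp1/n$. In each term of \eqref{eq:var}, every factor except the cosine has a bounded logarithmic derivative, and the cosine has a bounded derivative. The first sum is $\asymp n^{-1}\sum_{i\le n}1/i$, which gives the bounds on $\zeta$.

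In the second sum, a term with $c-c'\le\pi$ is nonpositive. Without its cosine, it has modulus at most $2w_cw_{c'}$. The other terms, without their cosines, have moduli
\[
\frac{r_cr_{c'}}{8\,|\sin\frac c2\sin\frac{c'}2|\,\sin^2\frac{c-c'}2}.
\]
Those with $\min(c,|c'|)\le1$ sum to $O(n^{-2}\log^2n)$. The rest sum to $O(n^{-2}\sum_{i,j\le n}(i+j)^{-2})=o(1)$. This gives the bounds on $E''$ and $E'''$.

At $\sigma=0$, the two peaks next to $0$ satisfy $c|c'|/(c+|c'|)^2\ge0.243$ by Lemma~\ref{lem:const}(i). Hence $E''(0)\le-2(5/12)^2(0.243)+o(1)<-0.084$. The bound on $E'''$ now supplies $\sigma_0$.
\end{proof}

The next lemma bounds the gain from an asymmetric input, for an arbitrary stage.

\begin{lemma}\label{lem:cert}
Let $f$ be the trigonometric form of an arrow with parameters $s$ and $\sigma$. Put $F=f_\sigma$ and $\xi=4\arctan e^{s/2}-z(\sigma)$. Let $Z$ be the set of double zeros of $F$ strictly between $z(\sigma)$ and $z(\sigma)+\xi$. Then
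\[
|Z|\le e^{|\sigma|}\frac{n|\xi|}4,\qquad
\frac{f'(0)}{F'(0)}\le1+\sum_{c\in Z}\frac{e^{3|\sigma|}}{2n^2\sin^2\frac c2}.
\]
If $Z$ is empty, then $f'(0)/F'(0)\le1-|\sin(n\xi/2)|/(2n)$.
\end{lemma}

\begin{proof}
The bound on $|Z|$ follows from Lemmas~\ref{lem:var} and~\ref{lem:const}(ii). Apply \eqref{eq:interp} to $g=F-f$:
\[
1-\frac{f'(0)}{F'(0)}=\sum_{F'(c)=0}e_c,\qquad e_c=\frac{f(c)-F(c)}{4F''(c)\sin^2\frac c2}.
\]
The range of $f$ gives $e_c\ge0$ at the peaks. The sign of $f$ gives $e_c\ge0$ at the double zeros outside $Z$. For $c\in Z$, use $|f(c)|\le e^{|\sigma|/2}$ and $|F''(c)|\ge e^{-5|\sigma|/2}n^2/2$. This proves the second bound.

Now let $Z$ be empty, and let $\theta\to-i\infty$ in \eqref{eq:interp}. The leading Fourier coefficients satisfy
\[
\bigl|1-\widehat f(n)/\widehat F(n)\bigr|\le2n\sum_ce_c\,|\sin\tfrac c2|\le2n\sum_ce_c .
\]
The axes of symmetry of $f$ and $F$ differ by $\xi/2$. So $\widehat f(n)/\widehat F(n)$ lies on the line $e^{-in\xi/2}\mathbb R$, whose distance from $1$ is $|\sin(n\xi/2)|$.
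\end{proof}

\subsection{The optimal nested gap}

Put
\[
\beta=\frac{E'(-s_*)}{1+\zeta'(-s_*)},\qquad L(\sigma)=E(\sigma)+\beta|\sigma|-\beta\zeta(\sigma)-\log\rho_n .
\]
For odd $n$, we have $s_*=\beta=0$. For even $n$, Lemmas~\ref{lem:balance}--\ref{lem:concave} give $1.8\le ns_*\le4.5$ and $0<\beta\asymp1/n$. The following estimate shows why exchanging the two sides is better than preserving them.

\begin{lemma}\label{lem:L}
For $|\sigma|\le\sigma_0$, we have $L(\sigma)\le-0.039\,(|\sigma|-s_*)^2$.
\end{lemma}

\begin{proof}
We have $L(-s_*)=L'(-s_*)=0$, and $L''\le-0.079$ for $0<|\sigma|\le\sigma_0$. This settles odd $n$, and also $\sigma\le0$ for even $n$. For even $n$, Lemmas~\ref{lem:balance} and~\ref{lem:concave} further give
\begin{align*}
L(s_*)&=E(s_*)-E(-s_*)-\beta\bigl(\zeta(s_*)-\zeta(-s_*)\bigr)\le O(n^{-3})-\frac{\log n}{Cn^3},\\
L'(s_*)&=E'(s_*)+E'(-s_*)-\beta\bigl(\zeta'(s_*)+\zeta'(-s_*)\bigr)=O\Bigl(\frac{\log n}{n^2}\Bigr).
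\end{align*}
Thus $L(s_*)<0$ and $L'(s_*)^2=o(|L(s_*)|)$. Taylor's formula at $s_*$ proves the claim for $\sigma\ge0$.
\end{proof}

Let $\eta=0.035\,\sigma_0^2/40$ and $u_+=\max(u,0)$. Define
\[
h(u)=\min\{0.035\,u_+^2,\ \eta u_+\},\qquad\Psi(t)=\beta|t|+h(|t|-s_*).
\]
The function $\Psi$ is even, nondecreasing in $|t|$ and $\frac18$-Lipschitz, with $\Psi(0)=0$.

\begin{theorem}\label{thm:large}
For all sufficiently large $n$, the function $\Phi(a,b)=\sqrt{ab}\,e^{-\Psi(\log(b/a))}$ is a potential in degree $n$.
\end{theorem}

\begin{proof}
Since $\Psi(t)\le|t|/2$, we have $\Phi(a,b)\ge\min(a,b)$. Suppose that for infinitely many $n$ some arrow satisfies
\begin{equation}\label{eq:viol}
\log f'(0)>\log\rho_n+\Psi(s)-\Psi(\sigma).
\end{equation}
By reflection, assume $s\ge0$. We reach a contradiction in three steps.

(i) \emph{The parameters are bounded.} The function $f_0(\theta)/\sin\frac\theta2$ is a product of sines, so it is log-concave between the zeros adjacent to $0$. Comparing its value at $0$ with its values at the two nearest peaks gives $f_0'(0)\ge n/\pi$. Since $\log\rho_n=E(0)+o(1)$, we get $\rho_n\ge n/4$. Now \eqref{eq:bern} and \eqref{eq:viol} give $\Psi(s)<\Psi(\sigma)+\log4$, and so $s\le|\sigma|+C$.

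One arc carries the bound $|f|\le e^{-|\sigma|/2}$, and its length is at least $e^{-s/2}$. Consider the part of it that adjoins $0$ and has length $\ell=\min\{e^{-s/2},e^{-|\sigma|/4}/n\}$. There $f$ differs from its cubic Taylor polynomial at $0$ by at most $e^{|\sigma|/2}(n\ell)^4\le e^{-|\sigma|/2}$. Markov's inequality for this cubic, together with \eqref{eq:viol}, yields
\[
\frac n4\,e^{-(|\sigma|-s)_+/8}<f'(0)\le36\max\{e^{(s-|\sigma|)/2},\ ne^{-|\sigma|/4}\}.
\]
For large $n$, the first entry of the maximum is too small. Hence $|\sigma|<8\log144<40$, and $s=O(1)$.

(ii) \emph{The parameters tend to zero.} The set $Z$ of Lemma~\ref{lem:cert} now stays away from $0$ modulo $2\pi$, so $\log f'(0)\le E(\sigma)+O(1/n)$. Let $m=\min(\sigma^2,\sigma_0^2)$. Lemmas~\ref{lem:balance} and~\ref{lem:concave} give $E(\sigma)-\log\rho_n\le-0.04\,m+o(1)$. The choice of $\eta$ gives $\Psi(\sigma)\le0.035\,m+o(1)$. So \eqref{eq:viol} implies $\Psi(s)+0.005\,m\le o(1)$. Hence $s\to0$ and $\sigma\to0$.

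(iii) \emph{The local comparison.} Put
\[
u=|\sigma|-s_*,\qquad d=s-\zeta(\sigma),\qquad\Delta=\log f'(0)-E(\sigma).
\]
Then $\xi=(1+o(1))d$ and $d=s-s_*+o(|u|+1/n)$. By \eqref{eq:viol} and Lemma~\ref{lem:L},
\begin{equation}\label{eq:last}
\Delta>-L(\sigma)-h(u)+\beta d+h(s-s_*)\ge0.004\,u^2+\beta d+0.035\,(s-s_*)_+^2 .
\end{equation}
Lemma~\ref{lem:cert} gives $\Delta\le C|d|/n$. Since $\beta=O(1/n)$, inequality \eqref{eq:last} forces $u=O(1/n)$ and $s=O(1/n)$. Consequently $\sigma=O(1/n)$ and $d=s-s_*+o(1/n)$.

Suppose that $Z$ is not empty. We have $z(\sigma)=z(0)+o(1/n)$. By Lemmas~\ref{lem:var} and~\ref{lem:const}(iii), all double zeros on the positive arc of $f_\sigma$ therefore lie below $\pi$. Since $s\ge0$, this forces $d>0$. The bound on $|Z|$ then gives $d\ge(4-o(1))/n$, and so $s-s_*=(1+o(1))d$. Using $|Z|\le|Z|^2$, we obtain
\[
\Delta\le(1+o(1))\frac{|Z|}{2n^2}\le(1+o(1))\frac{d^2}{32}<0.035\,(s-s_*)^2,
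\]
which contradicts \eqref{eq:last}.

Suppose that $Z$ is empty. If $d\ge0$, then $\Delta\le0$ contradicts \eqref{eq:last}. If $d<0$, then $n|\xi|\le4.6<2\pi$, so
\[
\Delta\le-\frac{|\sin(n\xi/2)|}{2n}\le-\frac{|d|}C\le\beta d.
\]
This again contradicts \eqref{eq:last}.
\end{proof}

We can now answer the question posed in the introduction.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ with the following property. If $n\in\{2,3\}$ or $n\ge n_0$, there is a constant $C_n$ such that
\[
B_{n,k}/C_n\le\alpha_{n,k}(\lambda,\gamma)\le C_nB_{n,k}
\]
for all $k\ge1$ and $\lambda,\gamma\in(0,1/2]$. In particular, the least number of stages that reaches a fixed gap below $1/C_n$ is
\[
\frac{\log(1/\gamma)}{\log\rho_n}+\frac{\log(1/\lambda)}{2\log n},
\]
up to an additive constant that depends only on $n$ and on that gap.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:low} and~\ref{prop:up} with Theorems~\ref{thm:two}--\ref{thm:large}.
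\end{proof}

\section{Greedy and Optimal Nesting in PCP}\label{sec:greedy}

First let $n$ be one of the odd degrees in Theorem~\ref{thm:main}. The potential shows that a chain of $k$ arrows from $(a,a)$ to $(1,1)$ has $a\le\rho_n^k$, and iterating the odd polynomial $P_n$ gives equality. In the limit of small gaps, the restriction to odd stages in \cite{APMG,LLNK,S} therefore costs nothing on a symmetric spectrum.

The situation for quadratics is different. In the same limit, each step of the recursion in \cite{R} is the complete fold \eqref{eq:fold} or its reflection. After $k$ steps and normalization to $[-1,1]$, the slope at the threshold is $1/\max(a_k,b_k)$.

\begin{proposition}
There is $\rho'<\rho_2$ such that, for almost every $\lambda$ and all large $k$, every chain of $k$ complete folds from $(\lambda,1-\lambda)$ has $1/\max(a_k,b_k)\le(\rho')^k$.
\end{proposition}

\begin{proof}
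At each step, let $r$ be the ratio of the unfolded side to the folded side. Call the step \emph{good} if $|r-r_*|\le0.01$, and \emph{bad} otherwise. By \eqref{eq:R}, every step multiplies $\Phi_\mu$ by at least $1/\rho_2$. A bad step multiplies it by at least $(1+\kappa)/\rho_2$, for an absolute $\kappa>0$. Since $\Phi_\mu(a,b)\le\max(a,b)$, it suffices to find $\delta>0$ such that, for almost every $\lambda$ and all large $k$, every chain has more than $\delta k$ bad steps.

After a good step, a second fold of the same side has ratio $4r(1+r)>2$ and is bad. So a chain with at most $\delta k$ bad steps alternates sides at all but $2\delta k$ places. For small $\delta$, there are $O(1.1^k)$ such sequences of sides.

Fix one of them, and put $s_t=\log(b_t/a_t)$. Then $ds_{t+1}/ds_t=(1+2r)/(1+r)$. This is always at least $1$, and it is at least $1.25$ at a good step. Also $|s_{t+1}|\le2|s_t|+\log8$. Counting from the last good step, a chain with at most $\delta k$ bad steps therefore has $|s_k|=O(2^{\delta k})$.

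The values of $s_0$ that produce such a chain thus have measure $O(2^{\delta k}1.25^{-(1-\delta)k})$, which is $O(1.2^{-k})$ for small $\delta$. Summing over the sequences of sides and applying the Borel--Cantelli lemma completes the proof.
\end{proof}

Proposition~\ref{prop:low} avoids this loss by giving up a little once: it overestimates one side of the spectrum so that the ratio of the sides equals $r_*$. The resulting PCP method, in any degree, has three steps.
\begin{enumerate}
\item Compute the scalar chain $(a_t,b_t)$ of Proposition~\ref{prop:low} and the stages $q_t$ of \eqref{eq:stages}.
\item Starting from $X=A^\top A-\lambda I$, replace $X$ by $q_t(X)$ until $m_t<K'\gamma\lambda$.
\item Apply the sign polynomial of \cite{AL} to $X/m_t$, and average the result with $I$. The gap is now a constant, so degree $O(\log(1/\epsilon))$ gives accuracy $\epsilon$.
\end{enumerate}
For $n=2$, each stage costs one matrix product and gains the factor $1.678\ldots$. By Theorem~\ref{thm:three}, cubic stages evaluated with two products gain at most $\sqrt{\rho_3}=1.611\ldots$ per product in the long run.

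\section{Conclusion}\label{sec:end}

We have determined, up to a constant factor, the largest admissible gap of $k$ nested polynomials in degrees $2$ and $3$ and in every sufficiently large degree. Although all stages may be chosen freely, the optimal rate is reached by a Chebyshev phase followed by slightly damped iterates of one folding polynomial.

For $4\le n<n_0$, we have shown only that the optimal rate lies between $\rho_n$ and the bound $n$ given by \eqref{eq:bern}. We conjecture that it equals $\rho_n$. Degrees $5$ and $8$, used in \cite{APMG} and \cite{RJL}, are the most interesting open cases. Our results concern nested polynomials in exact arithmetic. They do not address rounding errors or evaluation schemes that reuse earlier iterates.

\end{document}
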